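# Nullary Presburger Measures Verify Sortedness but Cannot Specify Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refinement type system of Economou, Krishnaswami and Dunfield describes inductive data by nullary measures, which are closed folds into linear arithmetic. We determine how much these measures can say about the system's main example, sorting lists of natural numbers. Contrary to what its authors state, the unmodified system verifies that mergesort returns a sorted list. Given the length as a ghost argument, it also verifies, for each constant $M$, that mergesort is fully correct on all lists in which no entry occurs more than $M$ times.

Our main theorem shows that this is the limit. No refinement of $\mathsf{List\ Nat}\to{\uparrow}\mathsf{List\ Nat}$, with or without the length argument, specifies sorting. This holds for measures of every dimension, and with any Presburger-definable operations added to the index language. It still holds if the multiplicity of each entry $b$ is limited by a nondecreasing unbounded function of $b$, however slowly growing. The proof turns a specification into a cover of an integer lattice by small cells and refutes the cover by an expansion inequality. In contrast, a measure with one argument suffices to specify sorting.

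## 1 Introduction

A type checker can only enforce what a type can say. Consider a function that sorts natural numbers. A conventional type says that it maps lists to lists. A refinement type says more by using a *measure*, such as

```
len []        = 0
len (x :: xs) = 1 + len xs
```

With `len`, we can demand that the output be as long as the input. With a second measure we can demand that the sum be preserved, and so on. Each measure excludes more wrong programs. Do finitely many exclude them all?

Economou, Krishnaswami and Dunfield [6], henceforth EKD, give this question a precise setting. Their measures are *nullary*: they take no argument besides the data being folded. Indexes are tuples of integers and booleans, and every quantified index must be determined by a value. These restrictions support a decidable and complete typing algorithm. Because the types also have a denotational semantics, we can ask what a type says independently of how programs are checked against it. We say that a type *specifies sorting on* a set $X$ of lists if its denotation is nonempty and every function in it returns $\mathrm{sort}(xs)$ on every $xs\in X$.

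EKD verify that mergesort terminates and preserves length. They state that their system cannot verify that the output is sorted, for want of multi-argument measures [6, §3]. We show that it can. What really lies beyond nullary measures is the other half of correctness, that the output is a permutation of the input.

This failure is not visible on any finite set of inputs, since the system can specify sorting on every such set. Nor is it a shortage of space: an integer measure of a sorted list can encode the entire list.

**Contributions.** We give an example and a matching lower bound.

- In the unmodified system, mergesort checks against a type that guarantees a sorted output. For each $M$, with a ghost length argument, it checks against a type that specifies sorting on all lists with multiplicities at most $M$ (Theorem 3.1).
- Suppose a refinement of the type of a sorting function, over any Presburger index domain, accepts all inputs and allows the correct outputs. Then for every $\rho$ and all large $k$, it allows more than $\rho^k$ sorted outputs on some input with $k$ distinct entries. These outputs all have the right length and the right set of entries (Theorem 5.1 and Corollary 5.2).
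- For nondecreasing $\beta$, such a type can specify sorting on the lists in which each $b$ occurs at most $\beta(b)$ times if and only if $\beta$ is bounded (Corollary 5.3).
- Whenever a correct sorting program checks against such a type accepting all inputs, so does an incorrect one (Corollary 5.4).
- A measure with one argument suffices to specify sorting on all lists (Proposition 6.1).

Complete proofs appear in the appendix.

## 2 Overview

**Order is local.** A nonempty list is sorted when its tail is sorted and its head is at most the head of its tail. A measure can return the head together with a boolean flag. EKD's indexes include products and treat propositions as terms, so this measure is already available.

**Why counting fails.** On sorted lists $b_1\le\dots\le b_n$, the nullary measure $m(b::xs)=2^b+2\,m(xs)$, with $m([\,])=0$, computes $\sum_j 2^{b_j+j-1}$. The exponents are distinct, so this number determines the list. Thus multisets fit into a single index. The difficulty is to compute a comparable index from an *unsorted* list, at a cost of one Presburger operation per entry.

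**From comparisons to cells.** Fix $k$ possible entries. A multiset with multiplicities between $1$ and $M$ is a point of the grid $\{1,\dots,M\}^k$. A type compares the input and output measures along a fixed number of linear forms. We classify each comparison by the rough magnitude of its slack. If the type specifies sorting, this produces a family of *cells* covering the grid. Each point lies in polynomially many cells, as a function of $M$. Each cell has at most $H^k$ points, where $H$ does not depend on $M$.

**Flat cubes.** The last $L$ steps of a fold compute a piecewise affine function. For large $k$, we can pair up the entries so that exchanging an entry with its partner, in any of these steps, rarely changes the affine piece. Such exchanges generate a cube of $2^L$ lists with nearby measures. A few cells then cover the whole cube.

**Expansion.** Two random vertices of a cube therefore share a cell with probability at least $1/\mathrm{poly}(M)$. But they differ by $L$ steps of a random walk. Such a walk stays in a set of size $H^k$ with probability exponentially small in $L$. Taking $M=8L^2$ gives a contradiction.

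## 3 Example: Verifying More of Mergesort

We use EKD's notation. The type $P\wedge\varphi$ asserts $\varphi$, the type $\varphi\supset N$ requires it, and ${\uparrow}P$ classifies terminating computations returning a $P$. The singleton type of the unary numeral $n$ is $\mathsf{Nat}(n)$.

Fix a numeral $B\ge1$. Measure natural numbers by $u(0)=0$ and $u(b+1)=1+B\cdot u(b)$, where multiplication by $B$ abbreviates repeated addition. The function $u$ is strictly increasing. Let $\mathsf E(a)$ be the type of natural numbers with measure $a$.

Measure lists of elements of type $\exists a{:}\mathbb N.\,\mathsf E(a)$ in the sort $\mathbb N\times\mathbb N\times\mathbb N\times\mathbb B$. Call the components $\mathsf{len}$, $\mathsf{sum}$, $\mathsf{hd}$ and $\mathsf{ord}$. The empty list has measure $m_\emptyset=(0,0,0,\mathsf{tt})$. A head of measure $a$ and a tail of measure $m$ give
$$a\triangleleft m=\bigl(1+\mathsf{len}\,m,\ \ a+\mathsf{sum}\,m,\ \ a,\ \ \mathsf{ord}\,m\wedge(\mathsf{len}\,m=0\vee a\le \mathsf{hd}\,m)\bigr).$$
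As a proposition, $\mathsf{ord}\,m$ abbreviates $\mathsf{ord}\,m=\mathsf{tt}$. The algebra obtains $a$ through a `pack` pattern. Let $\mathsf L(m)$ be the type of lists with measure $m$. A list is sorted exactly when its $\mathsf{ord}$ component is true.

We use clausal pattern matching as syntactic sugar, and omitted clauses are `unreachable`. Each function recurses on its first quantified index.

```
le : ∀a,a'. E(a) → E(a') → ↑((1 ∧ a ≤ a') + (1 ∧ a' ≤ a))
le zero     x'        = return inl ⟨⟩
le (succ x) zero      = return inr ⟨⟩
le (succ x) (succ x') = let c = le(x,x');
    match c { inl _ ⇒ return inl ⟨⟩ | inr _ ⇒ return inr ⟨⟩ }

merge : ∀n,m1,m2. (n = len m1 + len m2 ∧ ord m1 ∧ ord m2) ⊃
        Nat(n) → L(m1) → L(m2) →
        ↑∃m. L(m) ∧ (ord m ∧ len m = n ∧ sum m = sum m1 + sum m2 ∧
              (n = 0 ∨ (len m1 > 0 ∧ hd m = hd m1)
                     ∨ (len m2 > 0 ∧ hd m = hd m2)))
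merge y [] l2 = return l2
merge y l1 [] = return l1
merge (succ y) (x1::t1) (x2::t2) = let c = le(x1,x2);
    match c { inl _ ⇒ let r = merge(y, t1, x2::t2); return x1::r
            | inr _ ⇒ let r = merge(y, x1::t1, t2); return x2::r }

split : ∀n,m. (n = len m) ⊃ Nat(n) → L(m) →
        ↑∃n1,m1,n2,m2. (Nat(n1) × L(m1) × Nat(n2) × L(m2)) ∧
              (n1 = len m1 ∧ n2 = len m2 ∧ n1 + n2 = n ∧
               n2 ≤ n1 ≤ n2 + 1 ∧ sum m1 + sum m2 = sum m)
split zero []         = return ⟨zero, [], zero, []⟩
split (succ y) (x::t) = let ⟨y1,l1,y2,l2⟩ = split(y,t);
                        return ⟨succ y2, x::l2, y1, l1⟩

msort : ∀n,m. (n = len m) ⊃ Nat(n) → L(m) →
        ↑∃m'. L(m') ∧ (ord m' ∧ len m' = n ∧ sum m' = sum m)
msort y []  = return []
msort y [x] = return [x]
msort y l   = let ⟨y1,l1,y2,l2⟩ = split(y,l);
              let s1 = msort(y1,l1); let s2 = msort(y2,l2);
              let r = merge(y,s1,s2); return r
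```

The argument `y` is a ghost copy of the length. It is there because EKD's recursion rule needs a value-determined variable of sort $\mathbb N$, and a component of a tuple does not qualify.

**Theorem 3.1 (Verified Mergesort).** *The following hold in the unmodified system of EKD.*

1. *For every $B\ge1$, the four functions check against the displayed types.*
2. *For $B=M+1$, the type of `msort` specifies sorting on the lists in which no entry occurs more than $M$ times.*
3. *For $B=1$, a mergesort without a ghost argument checks against*
$$\forall n.\ \mathsf{List}(\mathsf{Nat})(n)\to{\uparrow}\exists m.\ \mathsf L(m)\wedge(\mathsf{ord}\,m\wedge\mathsf{len}\,m=n),$$
*where $\mathsf{List}(\mathsf{Nat})(n)$ is EKD's type of lists of length $n$.*

The proof is in Appendix A. Part (2) reads the multiplicities as digits in base $B$. As $M$ grows, only the constant $B$ changes, and the list measure always has four components.

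## 4 Types and Measured Relations

**Index domains.** EKD's sorts are built from $\mathbb B$, $\mathbb N$ and $\mathbb Z$ by products. We regard their elements as integer tuples. A *Presburger index domain* is EKD's domain extended by any total operations definable in $(\mathbb Z,+,\le)$. Examples are conditionals, maximum, and division by constants. We read subtraction on $\mathbb N$ as truncated.

**Well-formedness.** Write $\mu(F,\alpha,t)$ for the type of values of $\mu F$ whose fold with the algebra $\alpha$ equals $t$. Natural numbers and lists have the functors $I\oplus(\mathrm{Id}\otimes I)$ and $I\oplus(\underline P\otimes\mathrm{Id}\otimes I)$. We use two of EKD's conditions [6, §4].

- *Algebras are closed.* A clause mentions only the variables bound by its pattern. These are recursive results and witnesses of existentials in constant functors.
- *Quantifiers are value-determined.* A quantifier must bind a variable in the set $\Xi$ of its body. For $\mu(F,\alpha,t)$, this set is $\Xi(F)$, together with $t$ if $t$ is a variable. Sums take intersections and arrows take unions. Assertions and guards add nothing, and $I$ and ${\uparrow}P$ have empty $\Xi$.

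**Semantics.** A refined type $N$ denotes a subset $[\![N]\!]$ of the denotation of its erasure [6, §5]. Quantifiers, assertions and guards have their logical meanings. A function belongs to $P\to N$ if it maps members of $P$ to members of $N$. The type ${\uparrow}P$ excludes divergence.

**Signatures.** A *signature* is a closed well-formed type whose erasure is
$$\mathsf{List\ Nat}\to{\uparrow}\mathsf{List\ Nat}\qquad\text{or}\qquad\mathsf{Nat}\to\mathsf{List\ Nat}\to{\uparrow}\mathsf{List\ Nat}.$$
In the second case, running a function on $xs$ means applying it to the length of $xs$ and then to $xs$. A signature $N$ *accepts* $xs$ if no member of $[\![N]\!]$ diverges on $xs$. It *allows* $ys$ on $xs$ if some member returns $ys$ on $xs$.

**Measured relations.** A *number fold* is a function $u:\mathbb N\to\mathbb Z^e$ with $u(b+1)=U(u(b))$. A *list fold* is a function $m$ from lists to $\mathbb Z^d$ with $m(b::xs)=G(u(b),m(xs))$, for some number fold $u$. Here $U$ and $G$ are Presburger-definable, and the dimensions are arbitrary.

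A relation between lists is *measured* if it has the form
$$R(xs,ys)\iff\psi\bigl(m(xs),m'(ys)\bigr)\ \wedge\bigwedge_{b\text{ in }ys}\chi\bigl(m(xs),m'(ys),u'(b)\bigr),\tag{1}$$
where $m,m'$ are list folds, $u'$ is a number fold, and $\psi,\chi$ are Presburger formulas. The conjunction arises because the element type of the output may mention indexes of the input. Its length is unbounded.

**Lemma 4.1 (Normal Form).** *Let $N$ be a signature over a Presburger index domain with $[\![N]\!]\ne\emptyset$. There is a measured relation $R$ such that, whenever $N$ accepts $xs$, it allows $ys$ on $xs$ if and only if $R(xs,ys)$.*

The proof (Appendix B) uses value-determinedness to replace each quantified index by a fold.

## 5 Lower Bound

Let $\Sigma_k=\{k,\dots,2k-1\}$. Let $X(k,M)$ be the set of lists over $\Sigma_k$ in which no entry occurs more than $M$ times. A *look-alike* of $xs$ is a sorted list with the same length and the same set of entries as $xs$. Exactly one look-alike is a permutation of $xs$.

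**Theorem 5.1 (Lower Bound).** *For every measured relation $R$ and every $\rho\ge1$, there are $M$ and $k_0$ such that the following holds for all $k\ge k_0$. If $R(xs,\mathrm{sort}(xs))$ for all $xs\in X(k,M)$, then $R$ relates some $xs\in X(k,M)$, with $k$ distinct entries, to more than $\rho^k$ of its look-alikes.*

Appendix C proves this along the lines of Section 2. In particular, neither "$ys=\mathrm{sort}(xs)$" nor "$ys$ is a permutation of $xs$" is a measured relation. Lemma 4.1 transfers the theorem to types.

**Corollary 5.2 (Wrong Outputs).** *For every signature $N$ over a Presburger index domain and every $\rho\ge1$, there are $M$ and $k_0$ such that the following holds for all $k\ge k_0$. If $N$ accepts each $xs\in X(k,M)$ and allows $\mathrm{sort}(xs)$ on it, then on some such $xs$, with $k$ distinct entries, it allows more than $\rho^k$ look-alikes.*

**Corollary 5.3 (Exact Threshold).** *Fix a Presburger index domain, and let $\beta:\mathbb N\to\mathbb N\cup\{\infty\}$ be nondecreasing. Some signature specifies sorting on the lists in which each $b$ occurs at most $\beta(b)$ times if and only if $\sup\beta<\infty$.*

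*Proof.* If $\sup\beta<\infty$, use Theorem 3.1(2). Otherwise, suppose that $N$ is such a signature, and take $M$ and $k_0$ from Corollary 5.2 with $\rho=1$. Choose $k\ge k_0$ with $\beta(k)\ge M$. Then $N$ specifies sorting on $X(k,M)$, yet allows two outputs on one of its members. ∎

These results concern denotations. One might hope that the wrong functions in a denotation are never well typed, but some of them are.

**Corollary 5.4 (Well-Typed Wrong Programs).** *Let $N$ be a signature over a Presburger index domain that accepts all lists. Suppose a closed program that sorts all lists checks against $N$. Then so does a closed program that, on some input, returns a look-alike which is not a permutation of that input.*

The second program tests for one particular input, returns a fixed wrong answer there, and otherwise calls the first. Appendix D gives its typing.

## 6 Measures with One Argument

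EKD propose to add multi-argument measures, that is, folds whose results are functions on indexes. The lower bound fails as soon as one argument is allowed. Since $2^b$ is a number fold, we can define
$$D([\,])(z)=z,\qquad D(b::xs)(z)=D(xs)(z)+D(xs)\bigl(\max(z,2^b)\bigr).$$

**Proposition 6.1.** *We have $D(xs)(0)=D(ys)(0)$ if and only if $ys$ is a permutation of $xs$. Hence this equation, together with the $\mathsf{ord}$ flag of $ys$, holds exactly when $ys=\mathrm{sort}(xs)$.*

*Proof.* Let $xs=[b_1,\dots,b_n]$. By induction, $D(xs)(z)$ is the sum, over all $S\subseteq\{1,\dots,n\}$, of $\max(\{z\}\cup\{2^{b_j}:j\in S\})$. This does not depend on the order of the entries, so assume $b_1\le\dots\le b_n$. Grouping the nonempty sets by their largest member gives $D(xs)(0)=\sum_j2^{b_j+j-1}$. The exponents strictly increase, so the binary expansion determines $n$ and every $b_j$. ∎

This is a statement about specification. We do not claim that mergesort checks against the resulting type.

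## 7 Related Work

**Refinement typing.** The system, its semantics and the mergesort case study are due to EKD [6]. Economou's thesis [5] develops the approach further. Our lower bound applies to the nullary measures of [6], and Proposition 6.1 shows that it does not extend to measures with arguments.

**Richer measures.** Liquid types support set-valued measures [10], and Suter, Dotta and Kuncak [13] treat folds into sets and multisets. These lie outside Presburger index domains. Since look-alikes have the right set of entries, adding the postcondition that input and output have equal sets of entries does not escape Theorem 5.1. Folds with parameters, as in [4], can state that each value occurs equally often in two lists. In EKD's system, that formulation would need both an open algebra and a quantifier that is not value-determined.

Expressing sortedness by a tuple-valued fold is a known technique; see [13]. Our observation is that it fits EKD's well-formedness and recursion rules. Base-$B$ encodings of bounded multisets, and the subset-maximum identity in Section 6, are folklore.

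**Undefinability over data types.** The closest lower bounds we know are those of Kostyukov, Mordvinov and Fedyukovich [11]. They prove pumping lemmas for first-order formulas over algebraic data types, with and without the size function. There the measure is fixed, whereas we quantify over all Presburger folds.

Katsura, Kobayashi, Sakayori and Sato [9] solve Horn clauses by searching for folds into integer tuples of increasing dimension. Predicates are then interpreted by formulas on those tuples. Theorem 5.1 shows that, for Presburger folds and formulas, no such interpretation defines the permutation relation on integer lists.

**Proof techniques.** Sorting inequalities by scale resembles the dyadic arguments for incidences of points and boxes [1]. Ruling out a cover by a few partitions resembles lower bounds for protocols with equality queries [7]. Our pairing of entries is an elementary case of matchings with low crossing number [2]. The expansion lemma is a standard Fourier argument, in the tradition of small-set expansion on the cube [8]. We prove the versions we need.

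## 8 Conclusion and Future Work

Nullary Presburger measures verify that mergesort orders its output. They also verify its full correctness under any constant bound on multiplicities. No refinement of the function's type by such measures can replace the constant with a nondecreasing unbounded function. The extension that EKD propose therefore does add expressive power for sorting, but the gain concerns permutation and not order.

Several questions remain. Our proof uses the fact that number folds grow at most exponentially, and we do not know whether Theorem 5.1 holds for arbitrary element measures. We have not considered programs that return certificates along with their results, or higher-order encodings of specifications. It would also be useful to know which measures with arguments suffice to check mergesort in linear arithmetic.

## References

1. A. Basit, A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum of Mathematics, Sigma* 9, 2021.
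2. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4, 1989.
3. R. Cluckers. Presburger sets and p-minimal fields. *Journal of Symbolic Logic* 68, 2003.
4. E. De Angelis, F. Fioravanti, A. Pettorossi, M. Proietti. Verifying catamorphism-based contracts using constrained Horn clauses. *Theory and Practice of Logic Programming* 22, 2022.
5. D. J. Economou. *Focusing on Modular Refinement Typing.* PhD thesis, Queen's University.
6. D. J. Economou, N. Krishnaswami, J. Dunfield. Focusing on refinement typing. *ACM TOPLAS*, 2023. arXiv:2209.13000.
7. L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics* 253, 2023.
8. J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.
9. H. Katsura, N. Kobayashi, K. Sakayori, R. Sato. Automated catamorphism synthesis for solving constrained Horn clauses over algebraic data types. arXiv:2507.20726, 2025.
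10. M. Kawaguchi, P. Rondon, R. Jhala. Type-based data structure verification. *PLDI*, 2009.
11. Y. Kostyukov, D. Mordvinov, G. Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. *PLDI*, 2021.
12. M. Presburger. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. 1929.
13. P. Suter, M. Dotta, V. Kuncak. Decision procedures for algebraic data types with abstractions. *POPL*, 2010.

## A Typing the Example

*Proof of Theorem 3.1.*

**(1)** Every quantified variable is the index of an argument or of a component of the result, so the types are well formed.

By unrolling, matching a list of type $\mathsf L(m)$ against $[\,]$ adds $m=m_\emptyset$ to the context. Matching it against $x::t$ adds $x:\mathsf E(a)$, $t:\mathsf L(m')$ and $m=a\triangleleft m'$, for fresh $a,m'$. Conversely, $[\,]$ checks against $\mathsf L(m_\emptyset)$, and $x::t$ checks against $\mathsf L(a\triangleleft m')$. The types $\mathsf E$ and $\mathsf{Nat}$ behave in the same way. It remains to give witnesses and check the arithmetic.

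- **Case `le`.** The first two clauses have $a=0$ and $a'=0$, respectively. The third has $a=1+Bc$ and $a'=1+Bc'$. Thus $c<a$, which permits the recursive call. Each inequality between $c$ and $c'$ implies the corresponding one between $a$ and $a'$.

- **Case `merge`.** The first two clauses use the witnesses $m_2$ and $m_1$. Otherwise $m_i=a_i\triangleleft m_i'$, so $n\ge2$ and the omitted clause has an inconsistent context.

  Consider the branch with $a_1\le a_2$; the other is symmetric. The recursive call has indexes $n-1,m_1',m_2$, and its guard holds because $\mathsf{ord}\,m_1$ implies $\mathsf{ord}\,m_1'$. Let $m$ be the index of its result, and take the witness $a_1\triangleleft m$. Its length and sum are correct, and its head is $\mathsf{hd}\,m_1$. For its flag, we need $a_1\le\mathsf{hd}\,m$. As $n-1>0$, there are two possibilities. Either $\mathsf{hd}\,m=a_2\ge a_1$, or $\mathsf{len}\,m_1'>0$ and $\mathsf{hd}\,m=\mathsf{hd}\,m_1'$, in which case $\mathsf{ord}\,m_1$ gives the inequality.

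- **Case `split`.** The omitted clauses contradict $n=\mathsf{len}\,m$. The first clause uses $0,m_\emptyset,0,m_\emptyset$. The second recurses at $n-1$ and uses $n_2+1,\ a\triangleleft m_2,\ n_1,\ m_1$. Lengths and sums add up, and $n_2\le n_1\le n_2+1$ gives $n_1\le n_2+1\le n_1+1$.

- **Case `msort`.** The first two clauses use the witness $m$, which is $m_\emptyset$ or $a\triangleleft m_\emptyset$. In the third, $n\ge2$, so the postcondition of `split` gives $n_1,n_2<n$. The two recursive results satisfy the guard of `merge`, whose postcondition implies that of `msort`.

**(2)** The denotation is nonempty by (1) and EKD's type soundness theorem. Let a member of it be run on $xs$. It returns a sorted list $ys$ with the same length and the same sum of $u$-values. Since $B^b=1+(B-1)u(b)$, the two lists have the same sum $S$ of the numbers $B^b$. The multiplicities of $xs$ are less than $B$, so they are the base-$B$ digits of $S$.

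Suppose that some $b$ occurs at least $B$ times in $ys$. Replacing $B$ copies by one copy of $b+1$ preserves $S$ and shortens the list. (If $B=1$, both lists are empty and this case does not arise.) Repeating this ends at the digit expansion of $S$, so $xs$ is shorter than $ys$, a contradiction. Hence the multiplicities of $ys$ are also the digits of $S$.

**(3)** For $B=1$ we have $\mathsf E(a)=\mathsf{Nat}(a)$. Give the plain length measure to the argument of `msort` and to all lists in `split`. Delete the conjuncts that mention their sums. The checks above remain valid. The two base cases of `msort` rebuild their results, which check against $\mathsf L(m_\emptyset)$ and $\mathsf L(a\triangleleft m_\emptyset)$. Finally, compute the ghost argument by EKD's function $\mathsf{length}:\forall n.\,\mathsf{List}(\mathsf{Nat})(n)\to{\uparrow}\mathsf{Nat}(n)$, and call `msort`. ∎

## B Normal Form

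*Proof of Lemma 4.1.* A positive type that erases to numbers or lists consists of one type $\mu(F,\alpha,t)$ under existentials and assertions. Both functors have a summand $I$, so $\Xi(F)=\emptyset$. Hence there is at most one existential, and it binds the variable $t$. Its witness must be the fold of the value.

First consider an element type, with number fold $u$. A number $b$ belongs to it under an index valuation $\delta$ exactly when a Presburger formula holds of $(\delta,u(b))$. The existential witness, if there is one, is $u(b)$.

A list algebra is closed, so its cons clause depends only on this witness and the recursive result. Its fold is therefore the restriction of a list fold that is independent of $\delta$. Let ${\uparrow}Q$ be the result type of $N$. It follows that
$$ys\in[\![Q]\!]_\delta\iff\psi_0(\delta,m'(ys))\wedge\bigwedge_{b\text{ in }ys}\chi_0(\delta,m'(ys),u'(b))\tag{2}$$
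for suitable folds $m',u'$ and Presburger formulas $\psi_0,\chi_0$.

The variables in scope at $Q$ are the universally quantified variables of $N$. By value-determinedness, each is the index of an argument type. So, for given arguments, the only valuation $\delta$ under which they can belong to their types assigns to each variable the fold of its argument. A number fold applied to the length of $xs$ is a list fold of $xs$, and a tuple of list folds is a list fold. Thus this valuation is $m(xs)$ for a single list fold $m$. Substituting it into (2) gives a measured relation $R$.

Membership in $[\![N]\!]$ imposes a separate condition at each tuple of arguments. At $xs$ the condition is: if the guards hold and the arguments belong to their types under $\delta=m(xs)$, then the function returns some $ys$ with $R(xs,ys)$.

The argument domains are discrete, so continuity imposes nothing. We may therefore change a member of $[\![N]\!]$ at $xs$ in any way that respects this condition. If $N$ accepts $xs$, the premise of the condition must hold, since otherwise we could make the function diverge there. The allowed outputs are then exactly those satisfying $R$. ∎

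## C Proof of the Lower Bound

### C.1 Constants

We use two standard facts.

- Every Presburger formula is equivalent to a boolean combination of linear inequalities and congruences [12].
- Every Presburger-definable function is affine, with rational coefficients, on each part of a finite definable partition of its domain [3].

So each such function $F$ has finitely many affine forms $\lambda_j$ and a modulus with the following property. Call two points equivalent if they are congruent and satisfy the same inequalities $\lambda_j\ge0$. Then $F$ is affine on each equivalence class, which we call a *piece*.

Write $|z|$ for the maximum norm and $\|z\|=1+|z|$. It follows that $\|F(z)\|\le c\|z\|$ for some constant $c$.

Fix $\rho$ and a relation $R$ of the form (1), where $m$ is built from $G$ and $u$. By adding length components to $m$ and $m'$, and their equality to $\psi$, we may assume that $R$ relates only lists of equal length. Let $d$ be the dimension of $m'$.

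Write $\psi(x,y)$ and $\chi(x,y,z)$ as boolean combinations of congruences modulo a common $p$ and inequalities
$$A_j(x)-B_j(y)+E_j(z)\ge0\qquad(j=1,\dots,r).$$
Here $A_j,B_j$ are linear and $E_j$ is affine, all with integer coefficients. For the inequalities in $\psi$, the term $E_j$ is constant.

Given $k$ and $M$, let $W=\{1,\dots,M\}^{\Sigma_k}$. A list over $\Sigma_k$ is *full* if its vector of multiplicities lies in $W$. Let $\langle w\rangle$ be the sorted list with vector $w$. Define
$$a(xs)=\bigl(A_j(m(xs))\bigr)_{j\le r},\qquad g(w)=\bigl(B_j(m'(\langle w\rangle))\bigr)_{j\le r}.$$

Choose an integer $c\ge2$ that bounds the norms of the initial values of all the folds, and such that all their step functions and all the forms above satisfy $\|F(z)\|\le c\|z\|$. By induction, number folds have norm at most $c^{2k}$ on $\Sigma_k$. List folds have norm at most $c^{2k+n}$ on lists of length $n$ over $\Sigma_k$.

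Put $\Lambda=c^{4k}$. A full list has length at most $Mk$, and $2k+Mk+1\le4Mk$. Hence, for $b\in\Sigma_k$, full $xs$ and $w\in W$,
$$|u(b)|\le\sqrt\Lambda,\qquad|E_j(u'(b))|\le\Lambda,\qquad|a(xs)|,\ |g(w)|\le\Lambda^M.\tag{3}$$

Finally, put
$$H=p^dc^{8r}\rho,\qquad q=(4M)^r.$$
The constant $H$ depends only on $R$ and $\rho$.

### C.2 Cells

**Lemma C.1 (Cells).** *Suppose that every full list $xs$ satisfies $R(xs,\mathrm{sort}(xs))$ and is related to at most $\rho^k$ look-alikes. Then there is an indexed family of subsets of $W$, called cells, such that:*

1. *each cell has at most $H^k$ elements;*
2. *each $w\in W$ lies in at most $q$ cells;*
3. *if a set of full lists has $|a(xs)-a(xs')|\le\Lambda$ for all its members $xs,xs'$, then at most $q$ cells cover all their vectors.*

*Proof.* Let $xs$ be a full list with vector $w$, and let $s=a(xs)-g(w)$. Let $\ell_j$ be the least natural number with $|s_j|<\Lambda^{\ell_j+2}$. Call $\ell=(\ell_j)_j$ the *level* of $xs$. By (3), $\ell\in\{0,\dots,M-1\}^r$.

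For each level $\ell$ and each $n\in\mathbb Z^r$, define a cell
$$C(\ell,n)=\bigl\{w\in W:\ \text{some list with vector }w\text{ has level }\ell,\ \text{and }\lfloor g_j(w)/\Lambda^{\ell_j+2}\rfloor=n_j\text{ for all }j\bigr\}.$$

**(1)** Give each $w\in C(\ell,n)$ the *name*
$$\Bigl(m'(\langle w\rangle)\bmod p,\ \ \bigl(\lfloor g_j(w)/\Lambda^{\ell_j}\rfloor\bigr)_{j\le r}\Bigr).$$
At most $p^d\Lambda^{2r}$ names occur in the cell.

Fix $w$ in the cell, and a list $xs$ with vector $w$ and level $\ell$. Let $w'$ in the cell have the same name. We claim that $R(xs,\langle w'\rangle)$.

The lists $\langle w\rangle$ and $\langle w'\rangle$ both have $\Sigma_k$ as their set of entries. So it suffices to show that every atom of (1) has the same truth value for both. For congruences, this follows from the first component of the name. For inequality $j$ there are two cases.

- **Case $\ell_j=0$.** Then $g_j(w)=g_j(w')$, so the inequality is unchanged.
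- **Case $\ell_j\ge1$.** Then $|s_j|\ge\Lambda^{\ell_j+1}$, while $|g_j(w)-g_j(w')|<\Lambda^{\ell_j}$ and $|E_j|\le\Lambda$. For both lists, the left side of the inequality differs from $s_j$ by less than $2\Lambda^{\ell_j}\le|s_j|$. It therefore has the sign of $s_j$.

Since $R(xs,\langle w\rangle)$ holds, the claim follows. As $R$ preserves length, $\langle w'\rangle$ is a look-alike of $xs$. So at most $\rho^k$ elements of the cell share a name. The cell has at most $p^dc^{8rk}\rho^k\le H^k$ elements.

**(2)** A point lies in at most one cell of each level, and there are $M^r$ levels.

**(3)** Take two lists in the set with the same level $\ell$, and with vectors $w,w'$. Then
$$|g_j(w)-g_j(w')|<2\Lambda^{\ell_j+2}+\Lambda<3\Lambda^{\ell_j+2}.$$
So each $n_j$ takes at most four values on the lists of that level. This gives at most $4^rM^r=q$ cells. ∎

### C.3 Flat Cubes

Let $\mathcal P$ be a set of disjoint two-element subsets of $\Sigma_k$. Given $\pi_1,\dots,\pi_L\in\mathcal P$ and a list $zs$, the *cube over* $zs$ consists of the $2^L$ lists
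$$b_1::\dots::b_L::zs\qquad(b_i\in\pi_i).$$
It is *flat* if $|a(xs)-a(xs')|\le\Lambda$ for all its members $xs,xs'$.

**Lemma C.2 (Flat Cubes).** *For each $L\ge1$ and all sufficiently large $k$, there is a set $\mathcal P$ of at least $k/3$ disjoint pairs with the following property. For every $zs$, if $\pi_1,\dots,\pi_L$ are independent and uniform in $\mathcal P$, then the cube over $zs$ is flat with probability at least $3/4$.*

*Proof.* The function
$$F(z_1,\dots,z_L,x)=\bigl(A_j(G(z_1,G(z_2,\dots G(z_L,x)\dots)))\bigr)_{j\le r}$$
is Presburger-definable, and
$$a(b_1::\dots::b_L::zs)=F(u(b_1),\dots,u(b_L),m(zs)).$$
Let its pieces be given by forms $\lambda_1,\dots,\lambda_h$, with $h\ge1$, and a modulus $p_L$. Write $\lambda_j=\lambda_{j,0}(x)+\sum_i\lambda_{j,i}(z_i)$. Put $t=12hL2^L$, and assume $k\ge t$.

For each $j\le h$ and $1\le i\le L$, order $\Sigma_k$ by the value $\lambda_{j,i}(u(b))$, breaking ties arbitrarily. Cut this order into $t$ consecutive *slices*, each of size at most $2k/t$. Call $b$ and $b'$ *alike* if they share a slice in each of these $hL$ orders and $u(b)\equiv u(b')\pmod{p_L}$.

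The number of classes of alike entries is bounded independently of $k$. Pair up the entries within each class, leaving at most one per class unpaired. For large $k$ this gives at least $k/3$ pairs.

Order each pair arbitrarily, so that a cube is indexed by $\{0,1\}^L$. Fix $j$ and an edge of $\{0,1\}^L$ in direction $i$. Condition on all the pairs except $\pi_i$. Along that edge, the inequality $\lambda_j\ge0$ now reads $\lambda_{j,i}(u(b_i))\ge\theta$, for a fixed $\theta$.

At most one slice has members on both sides of this threshold, and it contains at most $k/t$ pairs. So the two ends of the edge disagree on the inequality with probability at most $3/t$.

There are at most $hL2^L$ choices of $j$ and of the edge. With probability at least $3/4$, no disagreement occurs. In that event all $2^L$ argument tuples lie in one piece, because they also agree modulo $p_L$.

By (3), these tuples differ by at most $2\sqrt\Lambda$ in each coordinate. Since $F$ is affine on each of finitely many pieces, their images differ by at most $c_L\sqrt\Lambda$, where $c_L$ is independent of $k$ and $zs$. For large $k$ this is at most $\Lambda$. ∎

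### C.4 Expansion

Write $\mathbf e_b$ for the unit vectors of $\mathbb Z^{\Sigma_k}$. Choose $\pi_1,\dots,\pi_L$ independently and uniformly from $\mathcal P$. Then choose $b_i,b_i'$ independently and uniformly from $\pi_i$, and put
$$Z=\sum_{i=1}^L(\mathbf e_{b_i'}-\mathbf e_{b_i}).$$

**Lemma C.3 (Expansion).** *There is an $\varepsilon\in(0,1)$, depending only on $H$, with the following property. For all $k$ and $L$, every set $\mathcal P$ of at least $k/3$ disjoint pairs, and every $S\subseteq\mathbb Z^{\Sigma_k}$ with $|S|\le H^k$,*
$$\sum_{w\in S}\Pr[w+Z\in S]\le\bigl((1-\varepsilon)^L+2^{-k}\bigr)\,|S|.$$

*Proof.* Let $\kappa=|\mathcal P|$, and let $\theta$ be uniform in the torus $(\mathbb R/\mathbb Z)^{\Sigma_k}$. For the $n$th pair $\{b,b'\}$, put $\eta_n=\theta_b-\theta_{b'}$. The pairs are disjoint, so the $\eta_n$ are independent and uniform.

Each summand of $Z$ has characteristic function
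$$\Phi(\theta)=\frac1\kappa\sum_{n=1}^\kappa\cos^2(\pi\eta_n)\in[0,1].$$
Let $\hat S$ be the Fourier transform of the indicator function of $S$. By Parseval's identity and the bound $|\hat S|\le|S|$,
$$\sum_{w\in S}\Pr[w+Z\in S]=\int|\hat S|^2\,\Phi^L\,d\theta\le(1-\varepsilon)^L|S|+|S|^2\,\Pr_\theta[\Phi>1-\varepsilon].$$

The event $\Phi>1-\varepsilon$ says that $\sum_n\sin^2(\pi\eta_n)<\varepsilon\kappa$. Apply Markov's inequality to $\exp(-\sum_n\sin^2(\pi\eta_n)/\varepsilon)$. The probability of the event is then at most $J(\varepsilon)^\kappa$, where
$$J(\varepsilon)=\int_0^1\exp\bigl(1-\sin^2(\pi\eta)/\varepsilon\bigr)\,d\eta.$$

By dominated convergence, $J(\varepsilon)\to0$ as $\varepsilon\to0$. Choose $\varepsilon$ with $J(\varepsilon)\le(2H)^{-3}$. Since $\kappa\ge k/3$, we get $|S|\,J(\varepsilon)^\kappa\le H^k(2H)^{-k}=2^{-k}$. ∎

### C.5 The Contradiction

*Proof of Theorem 5.1.* Take $\varepsilon$ from Lemma C.3. It depends only on $R$ and $\rho$. With $M=8L^2$, the number $q=(32L^2)^r$ is polynomial in $L$. So we can fix $L$ such that
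$$(1-\varepsilon)^L<\frac1{4q^2}.$$
Take $k_0$ so large that, for $k\ge k_0$, Lemma C.2 applies and $2^{-k}<1/(4q^2)$.

Suppose the theorem fails for some $k\ge k_0$. Then Lemma C.1 provides cells, and Lemma C.2 provides $\mathcal P$.

Choose $v$ uniformly from $W$. Independently, choose $\pi_1,\dots,\pi_L$ uniformly from $\mathcal P$. Pick two members of the cube over $\langle v\rangle$, independently and uniformly, and let $w,w'$ be their vectors. Then $w'-w$ is the random vector $Z$. Let $P$ be the probability that some cell contains both $w$ and $w'$.

**Lower bound on $P$.** The cube is flat with probability at least $3/4$. The chosen pairs contain at most $2L$ entries. The probability that one of these entries $b$ has $v_b>M-L$ is at most $2L\cdot L/M=1/4$. So, with probability at least $1/2$, the cube is flat and all its members are full.

In that event, Lemma C.1(3) lets us assign each member to one of at most $q$ cells, containing its vector. Two independent members are assigned the same cell with probability at least $1/q$, by the Cauchy–Schwarz inequality. Hence
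$$P\ge\frac1{2q}.$$

**Upper bound on $P$.** Condition on the pairs and on both chosen prefixes. This fixes $Z$, and $w$ is a fixed translate of $v$. So $w$ takes each value with probability at most $M^{-k}$. For each cell $C$, Lemmas C.1(1) and C.3 give
$$\Pr[w,w'\in C]\le M^{-k}\sum_{x\in C}\Pr[x+Z\in C]\le M^{-k}\,|C|\,\bigl((1-\varepsilon)^L+2^{-k}\bigr).$$
By Lemma C.1(2), the sizes of the cells sum to at most $qM^k$. Therefore
$$P\le q\bigl((1-\varepsilon)^L+2^{-k}\bigr)<\frac1{2q}.$$
The two bounds contradict each other. ∎

## D Typing the Wrong Program

*Proof of Corollary 5.4.* Let $e$ be the sorting program. By EKD's type soundness theorem, its denotation lies in $[\![N]\!]$. Corollary 5.2 with $\rho=1$ gives a list $xs_0$ and an allowed look-alike $ys_0\ne\mathrm{sort}(xs_0)$.

Let $e'$ bind its one or two arguments $\vec x$. By finitely many nested matches, it tests whether they are $xs_0$ and, if present, the length of $xs_0$. The successful branch returns $ys_0$. Every other branch is
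$$\mathsf{let}\ y=(\{e\}:{\downarrow}N)(\vec x);\ \mathsf{return}\ y.$$

To check $e'$ against $N$, first extract into the context the universal quantifiers and guards of $N$, together with the existentials and assertions of its argument types.

**Unsuccessful branches.** Instantiate each quantifier of the annotation with the corresponding extracted variable. The guards and assertions hold by assumption, and the arguments check by reflexivity of subtyping. The let-binding extracts the result type, and returning $y$ repacks it in the same way.

**Successful branch.** Each match on a constructor adds the equation produced by unrolling. By induction on the matched value, the context entails that the index of each argument equals its fold on that value. So it fixes the universal variables of $N$ to the valuation $\delta_0=m(xs_0)$ of Appendix B. By that appendix, $ys_0\in[\![Q]\!]_{\delta_0}$, where ${\uparrow}Q$ is the result type.

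In such a context, a closed value checks against every shift-free type, over these variables, whose denotation under $\delta_0$ contains it. We show this by induction on the value and then on the type.

- For an existential, use the closed term denoting the semantic witness.
- An asserted proposition is true under $\delta_0$, hence valid in the context.
- For an inductive type, unroll it. The unrolled type has the same denotation by EKD's soundness of unrolling [6, §5], and the value loses one constructor.
- Units, products and sums are immediate.

So $ys_0$ checks against $Q$, and $e'$ checks against $N$. ∎
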